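# Drawing the Noise Once: Objective Perturbation for Minimax Problems and Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient descent ascent draws new Gaussian noise at every step. We ask what happens if one noise vector is drawn and reused, so that the method converges to the equilibrium of a linearly perturbed game. Consider a strongly monotone game with $n$ samples, dimension $d$ and condition number $\kappa\lesssim n\epsilon/\log(1/\delta)$, and put $m=n\epsilon/\sqrt{d\log(1/\delta)}$. We show that the equilibrium is $(\epsilon,\delta)$-differentially private when the noise is of order $\max\{1,(\kappa/m)^3\}$ times the noise needed to release a single gradient. No rank assumption is required. The cube is optimal up to absolute constants, throughout the range in which the output is informative. For convex minimization the first power suffices, whereas two-player zero-sum problems need a power of at least $9/5$. Thus an opponent makes objective perturbation polynomially less private.

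## 1. Introduction

Minimax problems describe adversarial training, robust optimization, policy evaluation and AUC maximization. The data in these tasks are often personal, which motivates solving them under differential privacy (DP). Kang, Liu, Li and Wang (2022) study DP-GDA, a form of gradient descent ascent (GDA) in which both players receive new Gaussian noise at each step.

One step of their analysis suggests a different algorithm. In their Appendix A.2, the noise $b_{\mathbf w}$ is moved outside the sum over iterations:
$$\frac1T\sum_{t}\langle\bar{\mathbf w}^*-\mathbf w_t,b_{\mathbf w}\rangle=\langle\bar{\mathbf w}^*-\bar{\mathbf w}_T,b_{\mathbf w}\rangle .$$
This is an identity when the *same* vector is used at every step. With that change, GDA converges to the saddle point of a linearly perturbed objective. The noise no longer depends on the number of steps, and any non-private solver can be used. But the composition argument for privacy is lost, so we ask:

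> How large must a single noise vector be to make the equilibrium private? Is the answer the same as in minimization?

Our contributions are the following.

1. We prove a privacy guarantee for smooth strongly monotone games, including strongly-convex-strongly-concave minimax problems. For $\kappa\le m$ the noise of one Gaussian mechanism suffices. Beyond that, a factor $(\kappa/m)^3$ suffices.
2. We prove a matching lower bound for monotone games. For zero-sum problems we prove that a factor $(\kappa/m)^{9/5}$ is necessary. This shows that the threshold $\kappa\asymp m$ is sharp for minimax problems, and it separates them from minimization. We do not determine the exact zero-sum exponent, which lies in $[9/5,3]$.
3. As a consequence, for $\kappa\le\min\{m,\sqrt n\}$ one perturbed solve attains the optimal strong primal-dual population risk.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithm and the privacy bounds, and Section 5 treats generalization. Section 6 makes comparisons and Section 7 concludes. Proofs are in the Appendix.

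## 2. Related Work

Private minimax problems and variational inequalities have been solved by gradient perturbation (Boob and Guzmán 2021; Yang et al. 2022; Kang et al. 2022), by output perturbation (Zhang et al. 2022), and by recursive regularization built on these (Bassily, Guzmán and Menart 2023, 2024). We know of no earlier analysis of objective perturbation for general games.

For minimization, objective perturbation is developed by Chaudhuri, Monteleoni and Sarwate (2011) and Kifer, Smith and Thakurta (2012). Iyengar et al. (2019) allow inexact solutions. These analyses use low-rank Hessians. Redberg, Koskela and Wang (2023) and Agarwal et al. (2023) observe that the classical argument acquires a dependence on dimension outside generalized linear models. Recently, Cortild and Cartis (2026) proposed quadratic perturbations, and Watkins and Arora (2026) proved privacy of finite gradient descent iterates on perturbed generalized linear objectives.

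Our upper bound starts from the nonlinear change of variables for Gaussian measures (Ramer 1974) and combines it with the Poisson formula for a half-plane. Our lower bounds use laminates, a standard tool of convex integration (Müller and Šverák 2003). Conti, Faraco and Maggi (2005) used laminates in a similar way to disprove $L^1$ estimates.

## 3. Preliminaries

Norms are Euclidean or operator norms. For a square matrix $A$, write $A_{\rm s}=(A+A^\top)/2$. The letters $c,C$, with or without subscripts, denote positive absolute constants, which we do not optimize.

### 3.1. Differential Privacy

Datasets $S,S'\in\mathcal Z^n$ are adjacent if they differ in at most one entry.

**Definition 1** (Dwork and Roth 2014). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$.

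### 3.2. Minimax Problems and Monotone Games

Let $\mathcal U\subset\mathbb R^d$ be nonempty, closed and convex. Each data point $z$ defines an operator $f(\cdot;z):\mathcal U\to\mathbb R^d$, which lists the gradient of each player's loss in that player's own variables. We call the problem a *monotone game* if the following hold for all $u,u',z$.

**Assumption 1.** $\langle f(u;z)-f(u';z),u-u'\rangle\ge\rho\|u-u'\|^2$, where $\rho>0$.

**Assumption 2.** $\|f(u;z)\|\le G$.

**Assumption 3.** $\|f(u;z)-f(u';z)\|\le L\|u-u'\|$.

Write $\kappa=L/\rho\ge1$ and $F_S=\frac1n\sum_i f(\cdot;z_i)$.

A *minimax problem* is the two-player zero-sum case. Here $d=2p$, $\mathcal U=\mathcal W\times\mathcal V$, $u=(w,v)$, and
$$f=(\nabla_w\ell,-\nabla_v\ell)=\Sigma\nabla\ell,\qquad \Sigma=\operatorname{diag}(I_p,-I_p).$$
Assumption 1 then says that $\ell$ is $\rho$-strongly-convex-strongly-concave. Up to constants, these are Assumptions 1–3 of Kang et al. A *minimization problem* is the case $f=\nabla\ell$.

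**Definition 2.** Let $\mathcal L=\mathbb E_{z\sim\mathcal P}\,\ell(\cdot,\cdot;z)$. The strong primal-dual (PD) population risk is $\triangle^s(w,v)=\sup_{v'}\mathcal L(w,v')-\inf_{w'}\mathcal L(w',v)$.

### 3.3. Algorithmic Stability

**Definition 3.** A map $S\mapsto u_S$ is $\gamma$-argument-stable if $\|u_S-u_{S'}\|\le\gamma$ for all adjacent $S,S'$.

## 4. Gradient Descent Ascent with One Noise Vector

> **Algorithm 1.** Input: a dataset $S$, a noise level $\sigma$, and any $u^0\in\mathcal U$.
>
> 1. Draw $b\sim\mathcal N(0,\sigma^2I_d)$ once.
> 2. Iterate $u^{k+1}=\operatorname{Proj}_{\mathcal U}\big(u^k-\rho L^{-2}(F_S(u^k)-b)\big)$.
> 3. Return the limit $u_S(b)$.

The update is a contraction with factor $\sqrt{1-\kappa^{-2}}$. Its limit is the unique $u\in\mathcal U$ such that
$$\langle F_S(u)-b,\,u'-u\rangle\ge0\qquad\text{for all }u'\in\mathcal U.\tag{1}$$
In a minimax problem, this is the empirical saddle point after $-\langle b_w,w\rangle+\langle b_v,v\rangle$ is added to the objective.

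Throughout, we write
$$q=\log\frac1\delta,\qquad \sigma_0=\frac{G\sqrt q}{n\epsilon},\qquad m=\frac{n\epsilon}{\sqrt{dq}} .$$
Up to a constant, $\sigma_0$ is the noise that the Gaussian mechanism uses to release $F_S(u)$ at one fixed point $u$.

### 4.1. Privacy Guarantee

**Theorem 1.** Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $n\epsilon\ge C\kappa q$. Algorithm 1 is $(\epsilon,\delta)$-DP for every monotone game if
$$\sigma\ge C\sigma_0\max\{1,(\kappa/m)^3\}.$$

The proof is in Appendix A.1. Adding a sample $z$ with weight $t$ has the same effect as changing the noise by the map $b\mapsto b+tg(b)$, where $g(b)$ is $f(\cdot;z)$ evaluated at the equilibrium. Privacy depends on how many eigenvalues of $Dg$ are large. The map is injective for every $t\ge0$, which limits the growth of $\det(I+tDg)$ on a half-line. In a game the eigenvalues are complex, so the factors of this determinant can cancel. The Poisson formula limits the cancellation at the price of a square root, which produces the cube.

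**Remark 1** (the minimization benchmark). For minimization with convex $C^2$ losses, the eigenvalues are nonnegative and cannot cancel. The same proof then gives privacy for $\sigma\ge C\sigma_0\max\{1,\kappa/m\}$. See the end of Appendix A.1.

**Remark 2** (finitely many steps). As in Iyengar et al. (2019), one may stop early and add $\mathcal N(0,\tau^2I)$ for any $\tau>0$. Assumptions 1 and 2 give $\operatorname{diam}\mathcal U\le2G/\rho$. So after $T\ge2\kappa^2\log(8G/(\rho\tau\delta))$ steps, $\|u^T-u_S(b)\|\le\tau\delta/4$. The release is then within total variation $\delta/4$ of a post-processing of $u_S(b)$, and is $(\epsilon,2\delta)$-DP.

### 4.2. Lower Bounds

**Theorem 2.** Let $d$ be even, $0<\epsilon\le1$, $0<\delta\le c\epsilon^2$ and $n\epsilon\ge\kappa q$. Fix $\rho,G,L$.

(a) If Algorithm 1 is $(\epsilon,\delta)$-DP for every monotone game with these parameters, then
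$$\sigma\ge c\min\Big\{\sigma_0\max\{1,(\kappa/m)^{3}\},\ G/\sqrt d\Big\}.$$

(b) If it is $(\epsilon,\delta)$-DP for every minimax problem with these parameters, then
$$\sigma\ge c\min\Big\{\sigma_0\max\{1,(\kappa/m)^{9/5}\},\ G/\sqrt d\Big\}.$$

Both statements remain true if only $C^\infty$ operators and $\mathcal Z=\{0,1\}$ are allowed.

The proof is in Appendix A.2. The hard operators are uniformly close to linear maps, but their Jacobians oscillate. The position of the output within these oscillations reveals many signs, each slightly biased by the last sample. The argument concerns the exact equilibrium. It does not cover the variant of Remark 2 with a fixed $\tau$.

**Remark 3.** The cap $G/\sqrt d$ is the level at which the output becomes uninformative. For $\ell=\frac\rho2(\|w\|^2-\|v\|^2)$ on balls of radius $G/(2\rho)$, the output is the projection of $b/\rho$. Its expected risk is of order $\min\{d\sigma^2,G^2\}/\rho$, while every feasible point has risk $O(G^2/\rho)$. For $m\ge1$, within the range of the theorems, the required noise reaches this cap at $\kappa\asymp m^{4/3}$ for monotone games and by $\kappa\asymp m^{14/9}$ for minimax problems. For minimization it stays below the cap while $\kappa\ll m^2$.

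**Remark 4.** The range $\kappa>m$ arises naturally. Suppose a convex-concave loss on a domain of radius $D$ is regularized at the usual private level $\rho\asymp G/(Dm)$. Then $\kappa/m$ is of order at least $LD/G$, however large $n$ is.

## 5. Generalization Performance

**Theorem 3.** For every $b$, the map $S\mapsto u_S(b)$ is $2G/(\rho n)$-argument-stable. For a minimax problem and $S\sim\mathcal P^n$,
$$\mathbb E\,\triangle^s(u_S(b))\le\frac1\rho\Big(d\sigma^2+\frac{8G^2}{n}+\frac{64\kappa^2G^2}{n^2}\Big).$$

The stability statement is that of Zhang et al. (2021), since a common linear term cancels. The risk bound uses the second-moment argument for stable algorithms (Bousquet, Klochkov and Zhivotovskiy 2020), applied to gradients as in Lei (2023). Appendix A.3 gives the details. Substituting the noise level of Theorem 1 gives the following.

**Corollary 1.** Under the conditions of Theorem 1, suppose $\kappa\le\min\{m,\sqrt n\}$ and take $\sigma=C\sigma_0$. Then Algorithm 1 is $(\epsilon,\delta)$-DP and
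$$\mathbb E\,\triangle^s(u_S(b))=O\Big(\frac{G^2}{\rho}\Big(\frac1n+\frac{d\log(1/\delta)}{n^2\epsilon^2}\Big)\Big).$$

## 6. Comparisons with Related Work

| Problem class | Sufficient $\sigma/\sigma_0$ | Necessary $\sigma/\sigma_0$ |
|---|---|---|
| Minimization (benchmark) | $\kappa/m$ | not studied here |
| Minimax problems | $(\kappa/m)^3$ | $(\kappa/m)^{9/5}$ |
| Monotone games | $(\kappa/m)^3$ | $(\kappa/m)^3$ |

*Table 1. Noise for $m\le\kappa\lesssim n\epsilon/q$, up to constants and below the cap $G/\sqrt d$.*

### 6.1. Objective Perturbation

The classical analysis bounds the Jacobian term and the Gaussian term of the privacy loss separately. Without low-rank structure, these bounds are of order $d\kappa/n$ and $G\|b\|/(n\sigma^2)$. That route needs $\kappa\lesssim n\epsilon/d$ and $\sigma\gtrsim G\sqrt d/(n\epsilon)$. For $d\ge q$, Theorem 1 improves each requirement by a factor $\sqrt{d/q}$, and it also covers $\kappa>m$. Theorem 2 shows that guarantees for minimization cannot in general be carried over to games.

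### 6.2. Private Minimax Learning

The leading term of the high-probability risk bound stated by Kang et al. is $p^{1/4}/\sqrt{n\epsilon}$. In expectation, Zhang et al. (2022) obtain $\kappa^2$ times the rate of Corollary 1 by output perturbation, and they record the lower bound without the factor $\kappa^2$. Corollary 1 removes that factor in its range, still with one solve. Bassily, Guzmán and Menart (2023) need neither smoothness nor strong convexity. They obtain the corresponding slower rate $\tilde O(1/\sqrt n+\sqrt d/(n\epsilon))$ with a sequence of solves.

## 7. Conclusion

One noise vector, of the size used for a single gradient, makes a saddle point private up to the threshold $\kappa\asymp m$ and no further. Beyond the threshold, the required noise grows cubically for monotone games. For zero-sum problems it grows polynomially faster than for minimization. The exact zero-sum exponent remains open.

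## A. Details of Proofs

In A.1 and A.2 we replace $f(u;z)$ by $f(\sigma u/\rho;z)/\sigma$ and rescale $\mathcal U$ accordingly. The noise is then standard Gaussian, with density $\varphi$. The operators are $1$-strongly monotone, $\kappa$-Lipschitz and bounded by $a\sqrt d$, where
$$a=\frac{G}{\sigma\sqrt d}=\frac{m\sigma_0}{\sigma}.$$

### A.1. Proof of Theorem 1

Let the adjacent datasets differ in the last entry. Put $F=\frac1n\sum_{i<n}f(\cdot;z_i)$ and $f=f(\cdot;z_n)$. Since $n\ge2$, the operator $F$ is $\frac12$-strongly monotone.

For $t\ge0$, let $u_t(b)$ solve (1) with $F+tf$ in place of $F_S$. Adding the inequalities (1) for two values of $b$ shows that $u_t$ is $2$-Lipschitz. The output on $S$ is $u_{1/n}$, and $u_0$ is the same for both datasets.

Set $g=f\circ u_0$, $K=2\kappa$ and $\Phi_t(b)=b+tg(b)$. Then $g$ is $K$-Lipschitz and $\|g\|\le a\sqrt d$. By (1),
$$u_t\circ\Phi_t=u_0\qquad(t\ge0).\tag{2}$$
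Also by (1), $b'\mapsto b'-tf(u_t(b'))$ is the inverse of $\Phi_t$. So $\Phi_t$ is a bi-Lipschitz bijection of $\mathbb R^d$ for all $t\ge0$. The same holds for $|t|<1/K$ by the contraction principle.

Let $N=Dg(b)$, which exists almost everywhere. Its complex eigenvalues $\lambda_1,\dots,\lambda_d$ satisfy $|\lambda_i|\le K$. For all the above $t$ and every probability density $\psi$, change of variables gives
$$\int\psi(\Phi_t(b))\,|\det(I+tN)|\,db=1.\tag{3}$$

**Lemma 1.** For $t\ge0$, $\ \mathbb E|\det(I+tN)|\le(1+ta)^{2d}$.

*Proof.* Put $y=ta$ and let $\psi$ be the density of $\mathcal N(0,(1+y)^2I)$. By Cauchy–Schwarz,
$$\|\Phi_t(b)\|^2\le(\|b\|+y\sqrt d)^2\le(1+y)(\|b\|^2+yd).$$
Since $y/(1+y)\le\log(1+y)$,
$$\psi(\Phi_t(b))\ge(1+y)^{-d}e^{-dy/(2(1+y))}\varphi(b)\ge(1+y)^{-2d}\varphi(b).$$
Now apply (3). ∎

**Lemma 2.** For $R>0$, $\ \mathbb E\prod_i(1+R|\lambda_i|)\le(1+\sqrt{Ra})^{4d}$.

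*Proof.* Let $Y$ be standard Cauchy. The Poisson formula for the upper half-plane gives $\mathbb E\log|Y-x|=\log|\mathrm i-x|$ whenever $\operatorname{Im}x\le0$. Factor $1+Y^2\zeta^2=(1-\mathrm iY\zeta)(1+\mathrm iY\zeta)$, take $x=-\mathrm i/\zeta$, and use the symmetry of $Y$. This gives
$$\mathbb E_Y\log|1+Y^2\zeta^2|=\log|1+\zeta|^2\ge\log(1+|\zeta|^2)\qquad(\operatorname{Re}\zeta\ge0),$$
the case $\zeta=0$ being trivial.

Apply the inequality to a square root of each $R\lambda_i$ with nonnegative real part. Apply the equality to $\zeta=\sqrt{Ra}$. With Jensen's inequality,
$$\frac{\prod_i(1+R|\lambda_i|)}{(1+\sqrt{Ra})^{4d}}\le\exp\Big(\mathbb E_Y\log\frac{|\det(I+RY^2N)|}{(1+RY^2a)^{2d}}\Big)\le\mathbb E_Y\frac{|\det(I+RY^2N)|}{(1+RY^2a)^{2d}}.$$
By Tonelli's theorem and Lemma 1, the right side has mean at most $1$ over $b$. ∎

*Proof of Theorem 1.* Define
$$V=a^2d+\sum_i|\lambda_i|^2,\qquad V_s=a^2d+8dK^{3/2}a^{1/2}+4K^2s\quad(s>0).$$
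We have $\log(1+x)\ge x^2/2$ on $[0,1]$. So Lemma 2 with $R=1/K$ and Markov's inequality give
$$\mathbb P[V>V_s]\le e^{-s}.\tag{4}$$

Next put
$$\Lambda_t=\log|\det(I+tN)|-t\langle b,g\rangle-\tfrac{t^2}2\|g\|^2,\qquad X=\operatorname{tr}N-\langle b,g\rangle .$$
Let $|t|\le1/(2K)$. Equation (3) with $\psi=\varphi$ says that $\mathbb Ee^{\Lambda_t}=1$. The bound $|\log(1+x)-x|\le|x|^2$, valid for complex $|x|\le\frac12$, gives $|\Lambda_t-tX|\le t^2V$. Therefore
$$\mathbb E\,e^{tX-t^2V}\le1 .$$

Apply Markov's inequality at $t=\pm\sqrt{s/V_s}$, which is allowed because $V_s\ge4K^2s$. Together with (4), this shows that with probability at least $1-3e^{-s}$ we have $V\le V_s$ and $|X|\le2\sqrt{sV_s}$. Since $n\ge2K$, on this event
$$|\Lambda_{1/n}|\le\frac{2\sqrt{sV_s}}n+\frac{V_s}{n^2}.\tag{5}$$

Fix $s=\log(60/\delta)$, so that $1\le s\le7q$. The hypotheses give
$$a\le m/C,\qquad \kappa^{3/2}a^{1/2}\le m^2/\sqrt C,\qquad \kappa q\le n\epsilon/C .$$
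Because $m^2dq=n^2\epsilon^2$, a large $C$ ensures $sV_s\le n^2\epsilon^2/25$. The right side of (5) is then at most $\epsilon/2$.

For integers $k\ge1$ we have $V_{ks}\le kV_s$. So (5) at level $ks$ gives $\mathbb P[|\Lambda_{1/n}|>k\epsilon/2]\le3e^{-ks}$. Hence
$$\mathbb E\big[e^{|\Lambda_{1/n}|};\,|\Lambda_{1/n}|>\epsilon/2\big]\le\sum_{k\ge1}3e^{(k+1)/2-ks}\le21e^{-s}.$$

By (2) and change of variables, $\mathbb P[u_{1/n}\in O]=\mathbb E[e^{\Lambda_{1/n}};u_0\in O]$. Thus the laws of $u_0$ and $u_{1/n}$ satisfy the $(\epsilon/2,21e^{-s})$ privacy inequality in both directions. The same holds for the adjacent dataset. Chaining through $u_0$ gives the parameters $\epsilon$ and $21(1+e^{1/2})e^{-s}\le\delta$. ∎

*Proof of Remark 1.* In minimization, $u_0$ is the gradient of a convex conjugate. So $N=\nabla^2\ell(u_0;z_n)Du_0$ is almost everywhere a product of two positive semidefinite matrices, and all $\lambda_i\ge0$. Lemma 1 at $t=1/K$ then gives (4) with $4dKa$ in place of $8dK^{3/2}a^{1/2}$. The condition $\kappa a\le m^2/C$ controls this term, and the rest of the proof is unchanged. ∎

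### A.2. Proof of Theorem 2

We describe the Jacobians of the hard operators by a finite tree. Lemma 3 turns a tree into an instance, Lemma 4 extracts a test, and Lemmas 5 and 6 build the trees. The condition $\delta\le c\epsilon^2$ lets us assume that $q$ exceeds any required absolute constant.

A *splitting tree* is a finite binary tree labelled by pairs $(J,H)$ of $d\times d$ matrices. The root is $(jI,\alpha jI)$, with $j>0$ and $\alpha\ge1$. The children of a node $(J,H)$ have the form
$$(J+s\,x\xi^\top,\ H+s\,y\xi^\top),\qquad s\in\{s_-,s_+\},\quad s_-<0<s_+ ,$$
where $x,y,\xi,s_\pm$ may depend on the node and $\xi\ne0$. The children carry weights $\pi_\pm$ determined by $\pi_++\pi_-=1$ and $\pi_+s_++\pi_-s_-=0$.

The tree is *zero-sum* if $x$ and $y$ are always multiples of $\Sigma\xi$. It is *admissible* if every leaf satisfies
$$J_{\rm s}\succeq2I,\qquad H_{\rm s}\succeq0,\qquad\|J\|+\|H\|<\kappa.\tag{6}$$
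Each node is an average of leaves, so (6) then holds at every node and on every segment between siblings.

For a leaf $\omega$, let $\nu(\omega)$ be the product of the weights on its path. For $t\ge0$ set
$$\mathsf P_t(\omega)=\nu(\omega)\,\frac{\det(J_\omega+tH_\omega)}{(j+t\alpha j)^d}.$$
By the matrix determinant lemma, $\mathsf P_t$ is the law of a random descent through the tree with transition probabilities
$$\pi_\pm\big(1+s_\pm\,\xi^\top(J+tH)^{-1}(x+ty)\big).\tag{7}$$

Below, "Algorithm 1 is private" means $(\epsilon,\delta)$-DP for all monotone games or, when the tree is zero-sum, for all minimax problems.

**Lemma 3.** Suppose the tree is admissible, $a\ge6\alpha$, and Algorithm 1 is private. Then there are $\beta_0,\beta_1\in[3/4,1]$ such that the measures $\beta_0\mathsf P_0$ and $\beta_1\mathsf P_{1/n}$ satisfy the $(\epsilon,\delta)$ privacy inequality in both directions.

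*Proof.* Let $\mathcal U$ be the product of two balls in $\mathbb R^{d/2}$, centred at $0$ and of radius $2\sqrt d/j$. Start from $F_0(u)=ju$ and $F_1(u)=\alpha ju$, and assign the interior $U$ of $\mathcal U$ to the root. We process the nodes from the top.

Suppose $(DF_0,DF_1)$ equals the label of a node on its open set $U'$. Choose two smooth functions:

- a cutoff $\chi$ with values in $[0,1]$, compactly supported in $U'$, and equal to $1$ on an open set $U''$ of almost full measure in $U'$;
- a $1$-periodic $\psi$ with $\psi''\in[s_-,s_+]$, such that $\psi''=s_\pm$ on periodic open sets $I_\pm$ of density almost $\pi_\pm$.

The second exists because $\pi_+s_++\pi_-s_-=0$. For a large frequency $\lambda$, add to $(F_0,F_1)$ the map
$$\lambda^{-1}\chi(u)\,\psi'(\lambda\langle\xi,u\rangle)\,(x,y).$$
In a zero-sum tree, write $(x,y)=(x_0\Sigma\xi,y_0\Sigma\xi)$ and add instead
$$(x_0\Sigma\nabla\Psi,\ y_0\Sigma\nabla\Psi),\qquad\Psi(u)=\lambda^{-2}\chi(u)\psi(\lambda\langle\xi,u\rangle).$$
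This keeps both operators in the form $\Sigma\nabla\ell$.

In either case the operators change by $O(1/\lambda)$. Their Jacobians change by $\chi\psi''\cdot(x\xi^\top,y\xi^\top)+O(1/\lambda)$, with no error term on $U''$. Assign to the children the open sets $\{u\in U'':\lambda\langle\xi,u\rangle\in I_\pm\}$. By periodic averaging, we can make the integral of any finitely many fixed continuous functions over these sets as close as we wish to $\pi_\pm$ times their integral over $U'$.

After finitely many steps we have smooth $F_0,F_1$ and disjoint open sets $U_\omega$ on which $(DF_0,DF_1)=(J_\omega,H_\omega)$. Define
$$f(\cdot;0)=F_0,\qquad f(\cdot;1)=F_0+F_1.$$
If the errors are small enough, (6) shows that both operators are $1$-strongly monotone and $\kappa$-Lipschitz. Both are bounded by $a\sqrt d$, since $2\sqrt2(1+\alpha)<6\alpha\le a$.

The datasets $(0,\dots,0,0)$ and $(0,\dots,0,1)$ have the operators $F_0+tF_1$ with $t=0$ and $t=1/n$. An interior point $u$ is the output exactly when $b=(F_0+tF_1)(u)$. So the output lies in $U_\omega$ with probability
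$$\det(J_\omega+tH_\omega)\int_{U_\omega}\varphi\big((F_0+tF_1)(u)\big)\,du .$$
As the errors tend to zero, this tends to $\mathsf P_t(\omega)\,\mathbb P[b\in(1+t\alpha)jU]$. The last factor is at least $\mathbb P[\|b\|<2\sqrt d]\ge3/4$. The privacy inequalities for unions of the sets $U_\omega$ pass to the limit. ∎

Put $c_1=1/2000$. An admissible tree has *$r$ sensitive directions* if all its leaves satisfy $\|J\|+\|H\|\le\kappa/2$ and, with $\mathsf P_0$-probability at least $1/2$, the leaf has orthonormal vectors $\xi_1,\dots,\xi_r$ such that
$$H_{\rm s}\succeq c_1\kappa\sum_{i}\xi_i\xi_i^\top,\qquad\xi_i^\top J^{-1}\xi_i\ge c_1 .\tag{8}$$
In a zero-sum tree we also require $\Sigma\xi_i=\pm\xi_i$.

**Lemma 4.** Suppose a tree has $r\ge q$ sensitive directions, $a\ge6\alpha$, and Algorithm 1 is private. Then $\kappa^2rq\le C_0n^2\epsilon^2$.

*Proof.* Let $E$ be the event that the descent reaches a leaf satisfying (8). Extend each such leaf by $r$ successive splits $H\mapsto H\pm c_1\kappa\,\xi_i\xi_i^\top$, with $J$ unchanged. The extended tree is admissible, and it is zero-sum if the original one was.

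By (7), the $r$ new signs are independent and uniform under $\mathsf P_0$. At every node, (6) gives
$$\|(J+H/n)^{-1}-J^{-1}\|\le\frac\kappa{4n}\le\frac1{4q}\le\frac{c_1}2 .$$
So under $\mathsf P_{1/n}$, each sign has conditional mean at least $\mu=c_1^2\kappa/(2n)$ given the past.

For $0\le\mu'\le\mu$, let $\mathsf Q_{\mu'}$ be the law of $r$ independent signs of mean $\mu'$. Sequential coupling shows that $\mathsf P_{1/n}(E\cap A)\ge\mathsf P_{1/n}(E)\,\mathsf Q_{\mu'}(A)$ for every increasing event $A$ of the signs. Apply Lemma 3 to $E$ and to $E\cap A$. With $P=\beta_0\mathsf P_0(E)\ge3/8$, we get
$$e^{-\epsilon}(P-\delta)\,\mathsf Q_{\mu'}(A)\le e^\epsilon P\,\mathsf Q_0(A)+\delta,$$
and hence
$$\mathsf Q_{\mu'}(A)\le e^{2\epsilon}\mathsf Q_0(A)+10\delta.\tag{9}$$

Let $k=\lfloor q/10\rfloor\ge64$ and $r'=k\lfloor r/k\rfloor\ge r/2$. Divide the first $r'$ signs into $k$ equal groups. Let $A$ be the event that every group has sum at least $\frac12\sqrt{r'/k}$. By symmetry and the Paley–Zygmund inequality for the squared sum, each group satisfies this with $\mathsf Q_0$-probability at least $3/32$. So $\mathsf Q_0(A)\ge(3/32)^k\ge\delta^{1/4}$.

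Suppose $\mu\ge\mu':=8\epsilon/\sqrt{r'k}$, and note that $\mu'\le1/8$. On $A$, the likelihood ratio of $\mathsf Q_{\mu'}$ to $\mathsf Q_0$ for these $r'$ signs is at least
$$\exp\big(\tfrac12\mu'\sqrt{r'k}-r'\mu'^2\big)=\exp(4\epsilon-64\epsilon^2/k)\ge e^{3\epsilon}.$$
Then (9) gives $\epsilon\delta^{1/4}\le10\delta$, which contradicts $\delta\le c\epsilon^2$. Therefore $\mu<8\epsilon/\sqrt{r'k}$, which is the claim. ∎

**Lemma 5** (monotone games). If $1\le\alpha\le\kappa/C_1$ and $d(\alpha/\kappa)^{1/2}\ge C_1$, there is a tree with at least $d(\alpha/\kappa)^{1/2}$ sensitive directions.

*Proof.* Let $k=\lfloor\sqrt{\kappa/(20\alpha)}\rfloor$ and $j=k+2$. Form $\lfloor d/k\rfloor\ge d(\alpha/\kappa)^{1/2}$ blocks of $k$ coordinates, and leave the remaining coordinates untouched.

Within a block, set $s_k=1$. For $i=k-1,\dots,1$, split with $s_i=\pm1$ and
$$\xi=e_i,\qquad x=-k\,s_{i+1}e_{i+1},\qquad y=2\alpha j\sum_{l>i}s_le_l .$$
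Let $D=\operatorname{diag}(s_1,\dots,s_k)$. Let $Z$ be the lower shift matrix, and let $B$ be the strictly lower triangular matrix of ones. At a leaf, the block is
$$J=D(jI-kZ)D,\qquad H=\alpha j\,D(I+2B)D .$$
Since $\|Z\|\le1$, we have $J_{\rm s}\succeq2I$. Also
$$\|J\|+\|H\|\le2k+2+2\alpha jk\le10\alpha k^2\le\kappa/2 .$$

Take the unit vector $\xi_*=(s_1,\dots,s_k)/\sqrt k$. Then $H_{\rm s}=\alpha jk\,\xi_*\xi_*^\top$, and $\alpha jk\ge\kappa/80$. Moreover,
$$\xi_*^\top J^{-1}\xi_*=\frac1{k(k+2)}\sum_{l=0}^{k-1}(k-l)\Big(\frac k{k+2}\Big)^l\ge\frac{e^{-2}(k+1)}{2(k+2)}\ge\frac1{25}.$$
So at every leaf, each block supplies one vector for (8). ∎

The splits of Lemma 5 are not zero-sum. For minimax problems we use a tournament between the coordinates of the two players.

**Lemma 6** (minimax problems). If $1\le\alpha\le\kappa/C_1$ and $d(\alpha/\kappa)^{5/7}\ge C_1$, there is a zero-sum tree with at least $\frac d2(\alpha/\kappa)^{5/7}$ sensitive directions.

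*Proof.* Let $M=1000$, $j=2M$ and $h_l=4^l\alpha j$. Let $\bar l$ be the largest integer with $h_{\bar l}\le\kappa/4$.

Call coordinate $i$ *live at level $l$* if row $i$ and column $i$ of $J$ agree with those of $jI$, and $H_{ii}=h_l$. At the root, every coordinate is live at level $0$.

In round $l=0,\dots,\bar l-1$, form as many disjoint pairs as possible, each consisting of one $w$-coordinate and one $v$-coordinate that are live at level $l$. Apply the three splits below to each pair. We display the $2\times2$ blocks of $J/j$ and $H/h_l$. Both start as $I$, because at most one member of each earlier pair survives. A rank-one block with opposite off-diagonal entries is a multiple of some $\Sigma\xi\xi^\top$, so all three splits are zero-sum.

(i) With $E=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$, split into $(I-\frac s2E,\ I+sE)$ for $s=\pm1$. The two children differ by an exchange of the coordinates. Call the coordinate with the larger diagonal entry of $H$ the winner, and list it first. The blocks are
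$$\begin{pmatrix}1/2&-1/2\\1/2&3/2\end{pmatrix},\qquad\begin{pmatrix}2&1\\-1&0\end{pmatrix}.$$

(ii) Keep $H$ fixed, and add to the first block
$$s\begin{pmatrix}-1/(4M)&1/2\\-1/2&M\end{pmatrix},\qquad s_+=1,\quad s_-=-\frac{3/2-1/M}{M}.$$
In the child $s_-$, the diagonal entries are at least $1/M$, and we abandon the pair. The child $s_+$ has weight $\pi_+=\frac{3/2-1/M}{M+3/2-1/M}$. There the first block is $\operatorname{diag}\big(\frac12-\frac1{4M},\,M+\frac32\big)$.

(iii) In that child, the winner's diagonal entries in the two blocks are $(\frac12-\frac1{4M},\,2)$. Put
$$\pi=\frac{1/2-5/(4M)}{1-1/M}<\frac12 .$$
Split these entries into $(1,4)$ with weight $\pi$ and $\big(\frac1M,\frac{2-4\pi}{1-\pi}\big)$ with weight $1-\pi$. In the first case the winner is live at level $l+1$.

*Admissibility.* The matrices $J_{\rm s}$ and $H_{\rm s}$ stay diagonal. The diagonal entries of $J_{\rm s}$ are at least $j/M=2$, and those of $H_{\rm s}$ lie in $[0,h_{\bar l}]$. The matrix $J$ is block diagonal, with $\|J\|\le j(M+2)\le\kappa/6$ for large $C_1$. Round $l$ adds to $H$ a skew matrix supported on disjoint pairs, of norm at most $h_l$. So $\|H\|\le\frac43h_{\bar l}\le\kappa/3$.

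*Counting live coordinates.* Each pair is a diagonal block of $J$, so the pairs of a round evolve independently under $\mathsf P_0$. The probability that a specified member of a pair survives is the product of the weights times the determinant of the final block:
$$\tfrac12\,\pi_+\,\pi\,(M+\tfrac32)\ge\tfrac12\big(\tfrac32-\tfrac1M\big)\pi>0.374 .$$
On the other hand, $4^{-5/7}<0.372$.

Let $X_l$ be the smaller of the two players' numbers of live coordinates at level $l$, so that $X_0=d/2$. Given the past, each of the two numbers at the next level is binomial with $X_l$ trials and success probability above $0.374$. By Chebyshev's inequality, $X_{l+1}<4^{-5/7}X_l$ has conditional probability at most $C/X_l$.

Since $4^{\bar l}\le\kappa/\alpha$, a union bound over the first failing round gives
$$\mathsf P_0\Big[X_{\bar l}<\tfrac d2(\alpha/\kappa)^{5/7}\Big]\le\frac{2C}d\sum_{l<\bar l}4^{5l/7}\le\frac12$$
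for large $C_1$. Finally, $h_{\bar l}>\kappa/16$ and $1/j=c_1$. So the coordinate vectors that are live at level $\bar l$ satisfy (8). ∎

*Proof of Theorem 2.* We first show that $\sigma\ge\sigma_0/7$ in both cases. Take $\mathcal W=[-\sqrt q,\sqrt q]\,e_1$, $\mathcal V=\{0\}$, and $f(u;z)=u-zn\mu e_1$ with $\mu=6\epsilon/\sqrt q$. This is a minimax problem. Since $q\le n\epsilon$, we have $\|f\|\le7n\epsilon/\sqrt q=7m\sqrt d$, so the problem is allowed if $a\ge7m$.

On the two datasets of Lemma 3, the first output coordinate is the clipping of $b_1$ or of $b_1+\mu$. On the first dataset, it is at least $\sqrt q/2$ with probability at least $\delta^{1/4}$. On the second, this probability is larger by a factor of at least $\exp(\mu\sqrt q/2-\mu^2/2)\ge e^{2\epsilon}$. Privacy would give $\epsilon\delta^{1/4}\le\delta$, which is false. Hence $a<7m$, that is, $\sigma>\sigma_0/7$.

Now let $\theta=3$ in case (a) and $\theta=9/5$ in case (b). Then $2/(1+\theta)$ equals $1/2$ and $5/7$ respectively. Let $C_2$ be a large constant.

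Suppose $\kappa<C_1C_2\max\{m,1\}$. If $m\ge1$, then $\kappa/m$ is bounded by a constant. If $m<1$, then $\sigma_0\ge G/\sqrt d$. In either case the theorem follows from $\sigma>\sigma_0/7$.

Otherwise, put $\alpha=\max\{1,\,C_2m(m/\kappa)^\theta\}$. Then $\alpha\le\kappa/C_1$, and
$$d(\alpha/\kappa)^{2/(1+\theta)}\ge\sqrt{C_2}\,\frac{dm^2}{\kappa^2}=\sqrt{C_2}\,\frac{n^2\epsilon^2}{\kappa^2q}\ge\sqrt{C_2}\,q .$$
For large $C_2$, Lemma 5 or Lemma 6 gives a tree with $r\ge q$ sensitive directions and $\kappa^2rq>C_0n^2\epsilon^2$. By Lemma 4, privacy forces $a<6\alpha$. In the original units,
$$\sigma>\frac{G}{6\alpha\sqrt d}=\frac16\min\Big\{\frac G{\sqrt d},\ \frac{\sigma_0}{C_2}\Big(\frac\kappa m\Big)^\theta\Big\}.$$
Since $\kappa\ge m$ here, this completes the proof. ∎

### A.3. Proof of Theorem 3

We work in the original units and fix $b$. Let $u=u_S(b)$ and $u'=u_{S'}(b)$ for adjacent $S,S'$. Adding their inequalities (1) gives
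$$\rho\|u-u'\|^2\le\langle F_{S'}(u')-F_S(u'),u-u'\rangle\le\frac{2G}n\|u-u'\| .$$
This proves stability with $\gamma=2G/(\rho n)$.

Let $F=\mathbb E_zf(\cdot;z)$ and write $u=(w,v)$. For any $\tilde u=(\tilde w,\tilde v)\in\mathcal U$, strong convexity-concavity and (1) give
$$\begin{aligned}\mathcal L(w,\tilde v)-\mathcal L(\tilde w,v)&\le\langle F(u),u-\tilde u\rangle-\tfrac\rho2\|u-\tilde u\|^2\\&\le\langle F(u)-F_S(u)+b,u-\tilde u\rangle-\tfrac\rho2\|u-\tilde u\|^2 .\end{aligned}$$
Maximizing over $\tilde u$,
$$\triangle^s(u)\le\frac{\|b\|^2+\|F_S(u)-F(u)\|^2}{\rho}.\tag{10}$$

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and define
$$g_i=\mathbb E_{z_i'}\big[f(u_{S^{(i)}}(b);z_i)-F(u_{S^{(i)}}(b))\big].$$
Write $\mathbb E_i$ for expectation over $z_i$. Then $\mathbb E_ig_i=0$ and $\|g_i\|\le2G$. By stability, $g_i$ is within $2L\gamma$ of $f(u;z_i)-F(u)$. For $k\ne i$, changing $z_k$ changes $g_i$ by at most $2L\gamma$. So for $i\ne k$,
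$$\mathbb E\langle g_i,g_k\rangle=\mathbb E\langle g_i-\mathbb E_kg_i,\ g_k-\mathbb E_ig_k\rangle\le4L^2\gamma^2 .$$
It follows that
$$\mathbb E\|F_S(u)-F(u)\|^2\le2(2L\gamma)^2+2\Big(\frac{4G^2}n+4L^2\gamma^2\Big)=\frac{8G^2}n+\frac{64\kappa^2G^2}{n^2}.$$
Substituting into (10) and using $\mathbb E\|b\|^2=d\sigma^2$ proves the theorem. ∎
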